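# Eigenvalues from a Single Gramian: Simpler Checking via Annotated Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cormode and Hickey showed that a client with logarithmic memory can verify all eigenvalues of a streamed symmetric matrix, given a proof about as large as the matrix. Their protocol, like an earlier one of Daruki, Thaler and Venkatasubramanian, verifies one matrix product for the eigenvector equations and a second for orthogonality. We prove their theorem at full strength without forming either product. The helper sends one integer matrix $W$ and its Gramian $WW^T$. The eigenvalues are read from the column lengths of $W$, and a single scalar inequality certifies all of them, with multiplicities. The same message certifies eigenvectors, and so verifies Principal Component Analysis.

## 1 Introduction

A client who rents computing power to analyse a large data set has to decide whether to believe the answer. Eigenvalues are awkward in this respect. They are usually irrational, so even an honest answer is inexact. Nor is it enough to check them one at a time, since a provider could report one eigenvalue twice and omit another.

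Cormode and Hickey (2018) address this in the annotated data stream model. Their Theorem 5 gives a protocol for finding the eigenvalues of a symmetric $A\in\mathbb F_q^{n\times n}$, whose entries are read as integers, to precision $\epsilon$. Its communication and space costs are of order

$$\Big(n^2\log\big(qn^{3/2}\|A\|_F/\epsilon\big),\ \ \log\big(qn^{3/2}\|A\|_F/\epsilon\big)\Big).\tag{1}$$

Their paper does not label a main theorem. We take it to be this one, which carries the main error analysis and underlies their protocols for Principal Component Analysis (PCA), generalised eigenvalues and multi-class discriminant analysis.

We give a simpler proof by changing what the provider is asked to show. Shift $A$ to a positive definite matrix $B$, and suppose that $B=WW^T$ for a square matrix $W$ with columns $w_k$. Since $WW^T$ and $W^TW$ have the same Frobenius norm,

$$\|B\|_F^2-\sum_k\|w_k\|^4=\sum_{j\ne k}\langle w_j,w_k\rangle^2 .$$

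The left side needs only running sums. If it vanishes, the columns are orthogonal, and their squared lengths are exactly the eigenvalues of $B$. So once the factorisation has been checked, one comparison of numbers does the rest.

Section 2 sets out the model and earlier work. Section 3 shows that this observation survives rounding, which proves the theorem, and Section 4 applies it to PCA. We assume no result from earlier work on verification. Apart from elementary algebra, the proofs use only the spectral and singular value decompositions and Bertrand's postulate.

## 2 Preliminaries

### 2.1 Annotated Data Stream Model

We use the model of Chakrabarti et al. (2009). A *verifier* with private random bits reads the input stream once. It then reads, once, a message from a *helper*, who knows the input but not the random bits. While reading, the verifier writes the claimed answer to a write-only output. At the end it accepts or rejects.

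**Definition 1.** *An $(h,v)$-protocol uses a message of $O(h)$ bits and $O(v)$ bits of verifier memory, and has two properties on every input.*

- ***Completeness:*** *some message gives a correct answer and is accepted with probability $1$.*
- ***Soundness:*** *for every message, the probability of accepting an incorrect answer is at most $1/3$.*

The input is a symmetric matrix $A\in\mathbb Z^{n\times n}$ with $|A_{ij}|\le q$, where $q\ge2$ is an integer. Its entries, or additive updates to them, may arrive in any order. We write $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ for its eigenvalues. An answer $\hat\lambda_1,\dots,\hat\lambda_n$ is *correct to precision $\epsilon$* if $|\hat\lambda_k-\lambda_k(A)|\le\epsilon$ for every $k$.

### 2.2 Fingerprint Techniques

**Definition 2.** *For a prime $p$ and a uniformly random $x\in\mathbb F_p$, the fingerprint of $M\in\mathbb Z^{n\times n}$ is*

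$$f(M)=\sum_{i,j=1}^n M_{ij}\,x^{ni+j}\in\mathbb F_p .$$

The map $f$ is linear, so it can be accumulated in $O(\log np)$ bits as entries arrive.

Suppose $M\neq M'$ and every entry of $M-M'$ is less than $p$ in absolute value. The exponents $ni+j$ are distinct, so $f(M)-f(M')$ is a nonzero polynomial in $x$ of degree at most $2n^2$. Counting its roots gives

$$\Pr[f(M)=f(M')]\le 2n^2/p.\tag{2}$$

### 2.3 Related Work

Randomised checking of matrix products goes back to Freivalds (1979). Cormode, Mitzenmacher and Thaler (2013) considered eigenvalue verification in annotated streams. Daruki et al. (2015) verify eigenpairs with two calls to a multiplication protocol, one for $AV$ and one for $V^TV$, where $V$ holds the claimed eigenvectors. For non-integer eigenvectors they sketch a rounding that is required to preserve exact orthogonality. They also handle partial sets of eigenpairs and trade space against communication, which we do not.

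Cormode and Hickey (2018) also verify two products, but allow approximate orthogonality. Their Theorem 3 bounds the two residuals caused by rounding eigenvalues and eigenvectors. Their Theorem 4 converts these bounds into an eigenvalue error. Both proofs are deferred to a supplement, and the comparisons made here are with their main text. We borrow their way of fingerprinting a Gramian (their Lemma 1), and rederive it in Section 3.1.

The linear algebra below is classical. Reading eigenvalues from the squared column lengths of an orthogonalised factor is the principle of the one-sided Jacobi method (Hestenes, 1958; Veselić and Hari, 1989). Measuring off-diagonal mass by subtracting the diagonal from an invariant Frobenius norm is standard in the analysis of Jacobi's method. The same identity underlies the frame potential of Benedetto and Fickus (2003). Lemma 1 is a weak form of an inequality of Weyl (1912). The contribution here is to use these facts as a streaming certificate, which to our knowledge has not been done before.

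## 3 Linear Algebraic Checks

### 3.1 Fingerprinting a Gramian

If $W$ has columns $w_1,\dots,w_n$, then $WW^T=\sum_k w_kw_k^T$. Since $x^{ni+j}=x^{ni}x^j$,

$$f(WW^T)=\sum_k\Big(\sum_i W_{ik}\,x^{ni}\Big)\Big(\sum_j W_{jk}\,x^{j}\Big).\tag{3}$$

So a verifier who sees $W$ once, column by column, can compute $f(WW^T)$ with a constant number of registers.

### 3.2 Eigenvalues from Column Lengths

**Lemma 1.** *Real symmetric $n\times n$ matrices $P,Q$ satisfy $|\lambda_k(P)-\lambda_k(Q)|\le\|P-Q\|_F$ for every $k$.*

*Proof.* Take orthonormal eigenbases in order of decreasing eigenvalue. By counting dimensions, the span of the first $k$ eigenvectors of $P$ and the span of the last $n-k+1$ eigenvectors of $Q$ share a unit vector $z$. Then

$$\lambda_k(P)-\lambda_k(Q)\le z^TPz-z^TQz\le\|P-Q\|_F .$$

Exchanging $P$ and $Q$ gives the other direction. □

**Lemma 2.** *Let $B,W\in\mathbb R^{n\times n}$ with $B$ symmetric. Suppose the columns of $W$ have squared lengths $d_1\ge\dots\ge d_n$. Put $D=\operatorname{diag}(d_1,\dots,d_n)$ and*

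$$\Delta=\|WW^T-B\|_F^2+\|WW^T\|_F^2-\sum_k d_k^2 .$$

*Then*

$$\Delta=\|WW^T-B\|_F^2+\|W^TW-D\|_F^2,\tag{4}$$

*and $|\lambda_k(B)-d_k|\le\sqrt{2\Delta}$ for every $k$.*

*Proof.* The symmetric matrices $WW^T$ and $W^TW$ have the same eigenvalues, namely the squared singular values of $W$. Hence they have the same Frobenius norm. As $D$ is the diagonal part of $W^TW$, this gives (4).

Now apply Lemma 1 to the pairs $(B,WW^T)$ and $(W^TW,D)$:

$$|\lambda_k(B)-d_k|\le\|WW^T-B\|_F+\|W^TW-D\|_F\le\sqrt{2\Delta}.\qquad\square$$

### 3.3 Eigenvalue Check

**Theorem 1.** *For $0<\epsilon\le1$ there is an $\big(n^2\log(nq/\epsilon),\ \log(nq/\epsilon)\big)$-protocol for finding, to precision $\epsilon$, the eigenvalues of a symmetric $A\in\mathbb Z^{n\times n}$ with $|A_{ij}|\le q$.*

*Proof.* Set

$$c=nq,\qquad T=\lceil 6c^2/\epsilon\rceil,\qquad B=T^2(A+3cI).$$

Since $\|A\|_F\le c$, the eigenvalues of the integer matrix $B$ lie in $[2cT^2,4cT^2]$. We use the tolerance $\eta=3c^2T$, which satisfies $2\eta\le\epsilon T^2$, and the entry bound $L=9c^2T^2$. By Bertrand's postulate, fix a prime $p$ with $2nL^2<p\le4nL^2$.

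**Protocol.** The verifier computes $f(B)=T^2\big(f(A)+3cf(I)\big)$ from the stream.

1. The helper sends $W\in\mathbb Z^{n\times n}$, column by column. The verifier finds each squared column length $d_k$ and outputs $\hat\lambda_k=d_k/T^2-3c$. It accumulates $\sum_k d_k^2$ and, using (3), $f(WW^T)$.
2. The helper sends $G\in\mathbb Z^{n\times n}$, entry by entry. Let $B'$ be $G$ with each entry rounded to the nearest multiple of $T^2$ (ties upward). The verifier accumulates $f(G)$, $f(B')$ and $\|G-B'\|_F^2+\|G\|_F^2$.

Call the message *well formed* if all its entries are at most $L$ in absolute value and $d_1\ge\dots\ge d_n$. The verifier rejects as soon as this fails. Otherwise it accepts exactly when

$$f(G)=f(WW^T),\qquad f(B')=f(B),\qquad \|G-B'\|_F^2+\|G\|_F^2-\sum_kd_k^2\le2\eta^2 .$$

**Soundness.** Fix a well-formed message. The entries of $G-WW^T$ and $B'-B$ are bounded in absolute value by $L+nL^2$ and $3L$ respectively, and both bounds are less than $p$. If either matrix is nonzero, (2) shows that the message is accepted with probability at most $2n^2/p<1/3$.

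Otherwise $G=WW^T$ and $B'=B$, so the third test says that $\Delta\le2\eta^2$. If it passes, Lemma 2 gives

$$|\lambda_k(A)-\hat\lambda_k|=|\lambda_k(B)-d_k|/T^2\le2\eta/T^2\le\epsilon .$$

**Completeness.** Write $B=U\Lambda U^T$ with $U$ orthogonal and $\Lambda$ diagonal, and let $X=U\Lambda^{1/2}$. Then

$$XX^T=B,\qquad X^TX=\Lambda,\qquad\|X\|_F^2=\operatorname{tr}B\le4ncT^2\le(2cT)^2 .$$

Round the entries of $X$ to the nearest integers, obtaining $W=X+R$ with $\|R\|_F\le n/2\le c/2$, and let $G=WW^T$. Expanding the products shows that both $\|WW^T-B\|_F$ and $\|W^TW-\Lambda\|_F$ are at most

$$2\|X\|_F\|R\|_F+\|R\|_F^2\le2c^2T+c^2/4<\eta .$$

As $\eta\le T^2/2$, rounding $G$ gives $B'=B$. As $W^TW-D$ is the off-diagonal part of $W^TW-\Lambda$, identity (4), which does not use the order of the columns, gives $\Delta<2\eta^2$.

Also $\|W\|_F\le3cT$, so the entries of $W$ and $G$ are at most $L$ in absolute value. The helper sends the columns in order of decreasing length, which changes neither $G$ nor $\Delta$. This message is always accepted, and its answer is correct by the last step of the soundness argument.

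**Costs.** The message consists of $2n^2$ integers of $O(\log L)$ bits. The verifier keeps a constant number of registers of $O(\log nL)$ bits. Finally, $\log nL=O(\log(nq/\epsilon))$. □

**Recovering the costs in (1).** If $0<\epsilon\le\|A\|_F$, then $A$ is a nonzero integer matrix, so $\|A\|_F\ge1$. Run Theorem 1 with precision $\min(\epsilon,1)$. Its costs are within (1), because

$$nq/\min(\epsilon,1)\le qn^{3/2}\|A\|_F/\epsilon .$$

If $\epsilon>\|A\|_F$ there is nothing to verify, since $0$ is within $\epsilon$ of every eigenvalue. This proves Theorem 5 of Cormode and Hickey.

## 4 Statistical Analysis

Applications need eigenvectors as well as eigenvalues. The protocol above already certifies them, with no further message or test.

### 4.1 Eigenvectors

**Corollary 1.** *In the protocol of Theorem 1, suppose an accepted message has $G=WW^T$ and $B'=B$. Then the unit vectors $u_k=w_k/\sqrt{d_k}$ satisfy*

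$$\|Au_k-\hat\lambda_ku_k\|\le4\epsilon,\qquad|\langle u_j,u_k\rangle|\le\epsilon\quad(j\ne k).$$

*Proof.* Let $E=B-WW^T$ and $N=W^TW-D$. By (4), each has Frobenius norm at most $2\eta\le\epsilon T^2\le cT^2$. Lemma 2 gives $d_k\ge cT^2$, and Lemma 1 gives $\|W\|_2^2=\lambda_1(WW^T)\le5cT^2$.

For $j\ne k$ we therefore have $|\langle u_j,u_k\rangle|=|N_{jk}|/\sqrt{d_jd_k}\le\epsilon$. Next, divide column $k$ of the identity $BW-WD=EW+WN$ by $T^2\sqrt{d_k}$. This gives

$$\|Au_k-\hat\lambda_ku_k\|\le\epsilon+\epsilon\,\|W\|_2/\sqrt{d_k}\le(1+\sqrt5)\epsilon\le4\epsilon.\qquad\square$$

The honest message satisfies the hypothesis of the corollary, and a message with $G\ne WW^T$ or $B'\ne B$ is accepted with probability below $1/3$. So completeness and soundness extend to the eigenvectors.

### 4.2 Principal Component Analysis

Let $S\in\mathbb Z^{n\times d}$ hold $n\ge2$ observations, with entries at most $q$ in absolute value. As in Cormode and Hickey's Gramian computation, $S$ arrives row by row. The next result recovers their Theorem 10.

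**Theorem 2.** *For $0<\epsilon\le1$ there is a $\big(d^2\log(ndq/\epsilon),\ \log(ndq/\epsilon)\big)$-protocol that finds the eigenvalues of the sample covariance matrix $\operatorname{Cov}(S)$ to precision $\epsilon$. With its estimates $\mu_1,\dots,\mu_d$ it certifies unit vectors $u_k$ such that $\|\operatorname{Cov}(S)u_k-\mu_ku_k\|\le\epsilon$ and $|\langle u_j,u_k\rangle|\le\epsilon$ for $j\ne k$.*

*Proof.* Write the observations as column vectors $s_1,\dots,s_n$, with sum $t$. The $d\times d$ matrix

$$C=n\sum_is_is_i^T-tt^T=n(n-1)\operatorname{Cov}(S)$$

is symmetric, with integer entries at most $2n^2q^2$ in absolute value.

The protocol of Theorem 1 uses its input only through a fingerprint, so it suffices to compute $f(C)$ from the stream. As in (3), each $f(s_is_i^T)$ is a product of two linear forms in $s_i$. Summing each form over $i$ and then multiplying gives $f(tt^T)$. Thus a constant number of registers yields $f(C)$.

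Apply Theorem 1 and Corollary 1 to $C$ with precision $\epsilon/4$, and divide the eigenvalue estimates by $n(n-1)$. □

## 5 Concluding Remarks

The simplification comes from the shared spectrum of $WW^T$ and $W^TW$. Earlier protocols verify both $AV$ and $V^TV$ through a general multiplication subroutine, and Cormode and Hickey's subroutine has the helper resend its operands. Here one Gramian is verified, and no matrix is sent twice. Only one matrix is rounded, and one estimate bounds both resulting errors. Soundness needs no analysis of an almost orthogonal basis, because Lemma 2 holds for every square $W$.

For $\epsilon\le1$ and $A\ne0$ the costs are of the same order as (1), so the gain is in simplicity. We claim no simplification of Cormode and Hickey's multiplication protocol, which is already a direct use of the identity behind (3). Their protocols for inversion, Cholesky decomposition, regression, generalised eigenvalues and discriminant analysis are not treated here.
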